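# Equitable over Which Period? The Price of Multiple Timescales in Geographical Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Equity-aware geographical load balancing (GLB) minimizes energy cost plus the largest regional carbon and water footprints accumulated over one horizon. Local harm, however, is also felt by the hour, the day and the season. We ask within what factor a single schedule can approach the optimum of every accounting period at once. We consider $N$ data centers with divisible workloads and linear impact functions.

For two timescales, the slot and the horizon, the worst-case offline factor is exactly $(1+\sqrt{N-1})^2/(1+2\sqrt{N-1})$. For $2\le k=o(\ln N)$ nested timescales, the finest being the slot, it is $(1+o(1))N^{1-1/k}/k$ as $N\to\infty$. For all time windows it is $\Theta(N/\ln N)$, and it is $(1+o(1))N/(e\ln N)$ if only one footprint is priced. The lower bounds hold with complete knowledge of the future. The asymptotic upper bounds are attained by deterministic online algorithms and do not depend on the horizon.

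## 1 Introduction

Routing AI workloads among data centers decides which regions bear their environmental cost. Li, Yang, Wierman and Ren [1] showed that minimizing the total footprint can concentrate this cost in a few regions. They proposed to penalize instead the largest regional carbon footprint and the largest regional water footprint, each averaged over a horizon of $T$ slots.

This objective leaves open which horizon to use. Air-quality standards are set for hourly, daily and annual averages, and water shortages are seasonal. A region with a modest annual footprint may still receive it in one damaging burst. One would like a schedule that is nearly optimal for whichever period is audited.

In this paper, we determine how far that is possible. Call a schedule *$C$-equitable* if its cost on each audited period is at most $C$ times the optimum for that period alone. We find the following worst-case values of $C$ for linear impact functions.

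- **Two timescales.** For the slots and the horizon, we find the exact offline value for every $N$ (Theorem 1). It is $16/7$ for ten data centers.
- **Nested timescales.** For $k$ nested timescales ending with the slot, the value is at least $N^{1-1/k}/k$, even offline (Theorem 2). For $k=o(\ln N)$, an online algorithm matches this up to a factor $1+o(1)$ (Theorem 3).
- **All windows.** The value lies between $(1-o(1))N/(e\ln N)$ and $(1+o(1))N/\ln N$, both offline and online. The lower value is the correct one when the objective consists of energy cost and one footprint (Corollary 4).

The best earlier guarantee that we know to hold on every window is $(N+1)/2$. It follows from the inverse-square rule of Christodoulou, Koutsoupias and Kovács [2], which is optimal among rules that split each job without regard to the others. That rule covers one footprint, with no energy cost or capacities. Our bound is smaller by a factor of order $\ln N$, covers the full objective and constraints, and has the optimal order.

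## 2 Problem Formulation

**GLB decisions.** We use the model of [1], with $N\ge2$ data centers and slots $[T]=\{1,\dots,T\}$. The decision $x$ in slot $t$ lies in a nonempty polytope $\mathcal X_t$, which encodes gateway demands, capacities and permitted routes. The energy cost $g_t(x)$, carbon footprints $c_{i,t}(x)$ and water footprints $w_{i,t}(x)$ are nonnegative and affine in $x$. Impact functions are linear, as in the experiments of [1]. Their slopes and the equity weights are absorbed into $c$ and $w$.

**Cost vectors.** A schedule chooses in each slot a vector $v_t$ from
$$K_t=\{(g_t(x);\ c_{1,t}(x),\dots,c_{N,t}(x);\ w_{1,t}(x),\dots,w_{N,t}(x)):x\in\mathcal X_t\}.$$
These vectors have an energy block and two footprint blocks. In the *one-footprint case*, one footprint has weight zero and its block is deleted. Our upper bounds use only that $K_t$ is a nonempty compact convex set of nonnegative vectors.

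For $v\ge0$, let $\|v\|$ be the sum over blocks of the largest entry in the block. A *window* is an interval $I\subseteq[T]$, and we define
$$\mathrm{cost}(I)=\Big\|\sum_{t\in I}v_t\Big\|,\qquad \mathrm{OPT}(I)=\min_{v_t\in K_t}\Big\|\sum_{t\in I}v_t\Big\|,\qquad d_t=\mathrm{OPT}(\{t\}).$$
The objective of [1] is $\mathrm{cost}([T])/T$.

**Timescales.** For $k\ge2$, a *$k$-calendar* is a sequence $\Pi_1,\dots,\Pi_k$ of partitions of $[T]$ into windows, called *periods*. Each partition refines or equals the previous one, $\Pi_1=\{[T]\}$, and $\Pi_k$ consists of single slots. We write $k=\infty$ for the case in which every window is a period.

A schedule is $C$-equitable if $\mathrm{cost}(J)\le C\,\mathrm{OPT}(J)$ for every period $J$. Let $\rho_{\rm off}(N,k)$ be the infimum of the $C$ for which such a schedule exists for every horizon, instance and calendar. Define $\rho_{\rm on}(N,k)$ in the same way for deterministic online algorithms. Such an algorithm sees $K_t$, learns which periods begin at $t$, and must then choose $v_t$.

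**Prices.** Let $\mathcal P$ be the polytope of nonnegative vectors in which each block sums to at most one. Let $u\in\mathcal P$ have energy entry $1$ and all other entries $1/N$. For $v\ge0$,
$$\|v\|=\max_{p\in\mathcal P}\langle p,v\rangle,\qquad \langle u,v\rangle\le\|v\|\le N\langle u,v\rangle. \tag{1}$$
Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector. All asymptotic notation refers to $N\to\infty$ and is uniform in $k$, $T$ and the instance.

We use the minimax theorem in the following form. If finitely many affine inequalities $f_a\le0$ have no common solution in a compact convex set, then some convex combination of the $f_a$ is positive on the whole set.

## 3 Equitable GLB across Timescales

In our lower-bound instances, capacities never bind, one footprint equals intensity times workload, and all other costs are zero.

### 3.1 Two Timescales

**Theorem 1.** *Let $s=\sqrt{N-1}$. With one or two footprints,*
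$$\rho_{\rm off}(N,2)=\frac{(1+s)^2}{1+2s}.$$

*Proof.* For the lower bound, take a hub of intensity $1$ and $N-1=s^2$ spokes of intensity $s$. One slot has demand $s$ that only the hub can serve. For each spoke, there is a further slot with unit demand that can be split between the hub and that spoke.

The horizon optimum is $s$, and each spoke slot has optimum $s/(1+s)$. A $C$-equitable schedule therefore sends at most $C/(1+s)$ to each spoke. The hub's total footprint then gives
$$s+s^2\Big(1-\frac{C}{1+s}\Big)\le Cs,$$
which rearranges to $C\ge(1+s)^2/(1+2s)$.

For the upper bound, let $\beta=(1+2s)/(1+s)^2$ and $\gamma=(1+s)^{-2}$, so that $\beta+(N-1)\gamma=1$. For all $\alpha\ge0$ and $z\in[0,1]$,
$$\Big(\beta-\frac{\alpha}{1+\alpha}\Big)(z+\alpha)\le\beta z+\gamma(1-z). \tag{2}$$
Both sides are affine in $z$, so it suffices to check the endpoints. At $z=1$, the inequality follows from $\beta\le1$. At $z=0$, write $\beta=1-y^2$ with $y=s/(1+s)$. The left side is then
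$$1+y^2-\frac1{1+\alpha}-y^2(1+\alpha)\le(1-y)^2=\gamma.$$

Suppose that no $(1/\beta)$-equitable schedule exists. By (1) and the minimax theorem, there are $\alpha_0,\dots,\alpha_T\ge0$ and $p_0,\dots,p_T\in\mathcal P$ with
$$\beta\sum_t a_t>\alpha_0\mathrm{OPT}([T])+\sum_t\alpha_td_t,\qquad a_t=\min_{v\in K_t}\langle\alpha_0p_0+\alpha_tp_t,v\rangle. \tag{3}$$
Since $a_t\le(\alpha_0+\alpha_t)d_t$, we must have $\alpha_0>0$. Scale so that $\alpha_0=1$, and increase $p_0$ until each of its blocks sums to one. This preserves (3).

Now $\bar p=\beta p_0+\gamma(\mathbf 1-p_0)$ lies in $\mathcal P$. Let $v^*$ be optimal for the horizon. By (2) and $p_t\le\mathbf1$,
$$\Big(\beta-\frac{\alpha_t}{1+\alpha_t}\Big)a_t\le\langle\bar p,v_t^*\rangle,$$
which also holds trivially if the coefficient is negative. Hence $\beta a_t\le\langle\bar p,v_t^*\rangle+\alpha_td_t$. Summing over $t$ contradicts (3). ∎

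### 3.2 A Lower Bound for Many Timescales

The next instance needs no routing restrictions. Each timescale is served well by an option that is evenly spread over its periods, but falls on a single data center within each period of the next timescale.

**Theorem 2.** *For all $N\ge2$ and finite $k\ge2$, we have $\rho_{\rm off}(N,k)\ge N^{1-1/k}/k$.*

*Proof.* Let $r=N^{1/k}$. Index the slots by the tuples $t=(i_1,\dots,i_{k-1})\in[N]^{k-1}$ in lexicographic order. A period of $\Pi_j$ consists of the tuples with given first $j-1$ entries.

Define $y_J\in\mathbb R^N$ for $J\in\Pi_j$ as follows. If $j=1$, then $y_J=\mathbf1$. If $j\ge2$, then $y_J$ has entry $r^{k+1-j}$ at data center $i_{j-1}$ and is zero elsewhere. In both cases its entries sum to $r^{k+1-j}$.

Put $Y_t=\sum_{J\ni t}y_J$. Slot $t$ has unit demand, which any data center $i$ can serve at intensity $1/Y_{t,i}$. Every feasible footprint vector thus satisfies $\langle Y_t,v_t\rangle=1$.

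We claim that $\mathrm{OPT}(J)\le r^{j-k}|J|/N$ for $J\in\Pi_j$. For $j<k$, serve each slot at its data center $i_j$. The intensity there is at most $r^{j-k}$, and each data center receives $|J|/N$ slots. For $j=k$, split the demand evenly and note that all intensities are at most one.

Any $C$-equitable schedule therefore satisfies
$$T=\sum_t\langle Y_t,v_t\rangle\le\sum_{j=1}^k\sum_{J\in\Pi_j}r^{k+1-j}\,\mathrm{cost}(J)\le\frac{CkrT}{N}.\qquad∎$$

### 3.3 Online Algorithms

Our algorithms keep a price vector for each timescale and bill the current decision at that price. Each timescale also receives an allowance, which is the cheapest available bill at a nearly uniform price.

For the allowances of a period to sum to about its optimum, the nearly uniform price must vary little during the period. It may therefore use the prices of coarser timescales, but not those of finer ones. The following lemma measures what this restriction costs.

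Throughout, $N$ is sufficiently large. Let $\varepsilon=\ln^{-6}N$ and $\kappa=\min\{k,\ln N\}$, and define
$$G(N,k)=\begin{cases}k(N^{1/k}-1)&\text{with two footprints},\\ \kappa N^{1/\kappa}&\text{with one footprint}.\end{cases}$$
The first expression is read as $\ln N$ when $k=\infty$. In both cases, $G$ is nonincreasing in $k$.

**Lemma 1.** *There is a sequence of nonnegative numbers $\delta_N\to0$ with the following property. Let $k\ge2$ be finite, let $p_1,\dots,p_k\in\mathcal P$, and let $\alpha_1,\dots,\alpha_k\ge0$ sum to one. Put*
$$Z_j=\sum_{h\le j}\alpha_hp_h,\qquad Y=Z_k,\qquad \varphi_j=\max\{\varphi\in[0,1]:\varphi Y\le u+\varepsilon Z_j\}.$$
*Then*
$$W:=N\Big(\sum_{j<k}\alpha_j\varphi_j+\alpha_k\Big)\ge(1-\delta_N)\,G(N,k).$$

The proof is in Appendix A. Set $C_k=N/((1-\delta_N)G(N,k))$, so that $\sqrt N/2\le C_k\le N$.

**Steps.** Let $m_t=\min_{v\in K_t}\langle u,v\rangle$. If $m_t=0$, then $0\in K_t$, so we play $0$ and ignore the slot.

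Assume for now that a number $A$ is known such that $\sum_tm_t\le A$ and every nonzero $m_t$ is at least $1/A$. Rescale the units so that every nonzero $m_t$ is at least $N^6$. Divide slot $t$ into $\lceil m_t\rceil$ *steps*, each with the decision set
$$K=\{v\in K_t:\langle u,v\rangle\le d_t\}\,/\,\lceil m_t\rceil .$$
The decision for the slot is the sum of the decisions for its steps. It lies in $K_t$ by convexity.

**Smoothed prices.** Let $q=\lceil\ln^2N\rceil$. For a positive vector $L$, let $F(L)$ be the sum of the $\ell_q$ norms of its blocks, and let $\pi(L)=N^{-1/q}\nabla F(L)$. Hölder's inequality gives $\pi(L)\in\mathcal P$. We apply $\pi$ to *ledgers* $L_j$ that record accumulated costs.

**Algorithm 1 (for a $k$-calendar with $k\le\ln^2N$).** Whenever a period of $\Pi_j$ begins, with $j<k$, reset $L_j=N^3\mathbf1$. At each step:

1. For $j<k$, set $p_j=\pi(L_j)$ and $b_j=\min_{v\in K}\langle u+\varepsilon\sum_{h\le j}p_h,\,v\rangle$. Set $b_k=\min_{v\in K}\|v\|$.
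2. Choose $v\in K$ with $\|v\|\le C_kb_k$ and $\langle p_j,v\rangle\le C_kb_j$ for all $j<k$.
3. Add $v+\mathbf1$ to every ledger.

For all windows, the number of timescales is unbounded, and the sum of prices in line 1 can be too large. We replace it by a convex combination whose coarse weights change slowly.

**Algorithm 2 (for all windows).** Let $n_j=2^{\ell-j}N^4$ for $j=1,\dots,\ell$. Use $A$ to choose $\ell$ so that $n_1$ is at least the total number of steps. For each $j$, cut the steps into consecutive *level-$j$ frames* of length $n_j$, and reset $L_j=n_j\mathbf1$ whenever such a frame begins.

Fix $\lambda_1=1$, $P_0=0$ and $\Psi_0=0$. Initialize $\lambda_j=0$ for $j\ge2$. At each step:

1. For $j=1,\dots,\ell$, set
$$p_j=\pi(L_j),\qquad P_j=\lambda_jp_j+(1-\lambda_j)P_{j-1},\qquad b_j=\min_{v\in K}\langle u+\varepsilon P_j,v\rangle.$$
2. Choose $v\in K$ minimizing $\langle P_\ell,v\rangle$, and add $v$ to every ledger.
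3. For $j=1,\dots,\ell$, set $\psi_j=\langle p_j,v\rangle-C_\infty b_j$ and $\Psi_j=\lambda_j\psi_j+(1-\lambda_j)\Psi_{j-1}$.
4. For $j\ge2$, replace $\lambda_j$ by the projection of $\lambda_j+(\psi_j-\Psi_{j-1})/n_j$ onto $[0,1]$.

**Theorem 3.** *Uniformly in $k\in\{2,3,\dots,\infty\}$,*
$$\rho_{\rm on}(N,k)\le(1+o(1))\,\frac{N}{G(N,k)}.$$
*Given $A$, Algorithm 1 attains this bound for $k\le\ln^2N$, and Algorithm 2 attains it otherwise.*

The proof is in Appendix B. The guarantee does not depend on $A$, and a nonconstructive limit argument there removes the need to know $A$.

**Corollary 4.** *Let $\rho$ be either $\rho_{\rm off}(N,k)$ or $\rho_{\rm on}(N,k)$, and let $\kappa=\min\{k,\ln N\}$. Then*
$$(1-o(1))\frac{N^{1-1/\kappa}}{\kappa}\le\rho\le(e+o(1))\frac{N^{1-1/\kappa}}{\kappa}.$$
*The constant $e$ can be replaced by $1$ if $k=o(\ln N)$ or if there is one footprint. For $k\ge\ln N$, including all windows, $N^{1-1/\kappa}/\kappa=N/(e\ln N)$.*

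*Proof.* Since $\rho_{\rm off}$ is nondecreasing in $k$, the lower bound follows from Theorem 2 with $\lfloor\kappa\rfloor$ timescales. The upper bound for one footprint is Theorem 3.

For two footprints, consider the ratio $\kappa N^{1/\kappa}/G(N,k)$. If $k\le\ln N$, it equals $1/(1-N^{-1/k})\le e/(e-1)$, and it tends to $1$ when $k=o(\ln N)$. If $k>\ln N$, it is at most $e$ because $G(N,k)\ge\ln N$. ∎

In the cases where the constants match, knowledge of the future does not improve the leading term of the worst-case ratio.

The finest audited periods may be longer than a slot, for example days. One can then merge each such period into a single slot with decision set $\sum_tK_t$. The bound of Theorem 3 continues to hold, given lookahead to the end of the current finest period.

## 4 An Example with Ten Data Centers

The error terms in Theorem 3 decay slowly and the algorithms use many steps, so that theorem is a statement about what is attainable for large $N$. Theorems 1 and 2 apply at every size.

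For $N=10$, the size simulated in [1], the instance of Theorem 1 has constant intensities that differ only by a factor of three. Suppose that a fraction $x$ of each flexible demand goes to its spoke. The ratio to the optimum is $\frac43\max\{3x,1-x\}$ in each spoke slot, and $4-3x$ over the horizon.

| Schedule | $x$ | Worst slot ratio | Horizon ratio |
|---|---|---|---|
| Least total footprint | $0$ | $4/3$ | $4$ |
| Optimal in each slot | $1/4$ | $1$ | $13/4$ |
| Optimal over the horizon (eGLB-Off in [1]) | $1$ | $4$ | $1$ |
| Best compromise | $4/7$ | $16/7$ | $16/7$ |

By Theorem 1, no instance with ten data centers forces a worse offline compromise between these two timescales.

## 5 Related Work

The minimax GLB objective is due to Li et al. [1], who bound the additive gap of a dual mirror descent algorithm over one horizon. Later work adds switching costs and lower bounds for a long-term fairness regularizer [3]. For a single horizon, online load balancing on unrelated machines has an $O(\log N)$-competitive algorithm [4].

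Fairness at different timescales has been studied for network resources by Altman et al. [5] and by Si Salem et al. [6], who contrast slot-fairness with horizon-fairness. Cookson et al. [7] seek envy-based fairness for indivisible goods both per day and overall. Elkind et al. [8] bound the price of cumulative constraints in temporal voting. Our benchmark differs from these: each period is compared with its own minimax optimum.

Scheduling over scenarios [9] seeks one assignment for several subsets of jobs, and measures their maximum or total makespan. The $(N+1)/2$ bound of [2] holds for every subset of jobs, whereas our improvement uses the fact that periods are intervals. The order $N/\log N$ also appears as an online lower bound for temporary tasks [10]. There the obstacle is the unknown future, while our lower bounds hold offline.

Several of our tools are established ones:

- The $\ell_q$ potential and the stability of its gradient come from online load balancing [11, 12].
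- Choosing each step by a minimax argument follows Blackwell [13].
- Covering windows by dyadic frames is standard in strongly adaptive learning [14].
- Chaining two-way combiners across scales is an idea of Kapralov and Panigrahy [15]. Each of our combiners runs online gradient ascent [16].

## 6 Concluding Remarks

We have shown that minimax environmental equity can depend strongly on the accounting period. With linear impact functions, two timescales already conflict by a factor of about $\sqrt N/2$ in the worst case. The conflict stops growing, at order $N/\ln N$, after about $\ln N$ timescales.

We have not determined the leading constant for two footprints when $k$ is of order $\ln N$ or larger. The remaining gap is at most a factor $e+o(1)$. Other open directions are the exact online value for small $N$, practical algorithms with similar guarantees, and nonlinear impact functions.

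## Appendix A: Proof of Lemma 1

### A.1 A Bound for One or Two Footprints

Let $S_j=\sum_{h>j}\alpha_h$ and $a=1/(\varepsilon N)<1$. Since $Y\le Z_j+S_j\mathbf1$ and $u\ge\mathbf1/N$,
$$N\varphi_j\ge\frac1{\max\{S_j,a\}}.$$
If $S_{k-1}\ge a$, the AM–GM inequality gives
$$W\ge\sum_{j<k}\Big(\frac{S_{j-1}}{S_j}-1\Big)+NS_{k-1}\ge k(N^{1/k}-1).$$

Otherwise, let $n\le k-1$ be the first index with $S_n<a$. Let $f(x)=(e^x-1)/x=\int_0^1e^{xy}\,dy$, which is increasing. Again by AM–GM,
$$W\ge\sum_{j<n}\Big(\frac{S_{j-1}}{S_j}-1\Big)+\frac{S_{n-1}}a-1\ge n(a^{-1/n}-1)\ge\ln(\varepsilon N)\,f\Big(\frac{\ln(\varepsilon N)}{k-1}\Big).$$
Write $\Lambda=\ln(1/\varepsilon)=6\ln\ln N$. Then
$$\frac{\ln N}{k}-\frac{\ln(\varepsilon N)}{k-1}=\frac{k\Lambda-\ln N}{k(k-1)}\le\frac{\Lambda^2}{\ln N}=o(1).$$
Indeed, the middle expression is nonpositive for $k\le\ln N/\Lambda$, and is at most $\Lambda/k$ otherwise. Since $f(x-d)\ge e^{-d}f(x)$ for $d\ge0$, both cases give
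$$W\ge(1-o(1))\,k(N^{1/k}-1). \tag{4}$$

### A.2 The Sharper Bound for One Footprint

If $k\le(\ln N)^{2/3}$, then $\kappa=k$ and $N^{1/k}\to\infty$, so (4) suffices. Otherwise $\kappa\ge(\ln N)^{2/3}$, and $r=N^{1/\kappa}$ satisfies $1\le\ln r\le(\ln N)^{1/3}$.

Index the footprint block by $i\in[N]$. Let $j(i)$ be the first $j\ge1$ with $Z_{j,i}\ge\varepsilon Y_i$. Define
$$M_j=\max\Big(\Big\{\frac1{\varepsilon^2N}\Big\}\cup\{Y_i:j(i)>j\}\Big),\qquad 0\le j\le k.$$
This sequence is nonincreasing and ends at $1/(\varepsilon^2N)$.

The value $\varphi=1/(NM_j)\le\varepsilon^2$ is admissible in the definition of $\varphi_j$. If $j(i)>j$, then $\varphi Y_i\le1/N$. If $j(i)\le j$, then $\varphi Y_i\le\varepsilon Z_{j,i}$. The energy entry is covered by $u$. Using also $\varphi_k\le1$, we obtain
$$W\ge\sum_{j=1}^k\frac{\alpha_j}{M_j}\ge\frac1{M_0}.$$
We may therefore assume that $M_0\ge1/(\kappa r)$.

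Let $D=\{j:M_j<M_{j-1}\}$. For each $j\in D$, there is a data center $i_j$ with $j(i_j)=j$ and $Y_{i_j}=M_{j-1}$. These data centers are distinct, and $\sum_{h\ge j}\alpha_hp_{h,i_j}\ge(1-\varepsilon)M_{j-1}$. Hence
$$W\ge\sum_{h=1}^k\frac{\alpha_h}{M_h}\sum_{j\in D}p_{h,i_j}\ge(1-\varepsilon)\sum_{j\in D}\frac{M_{j-1}}{M_j}.$$

The last sum has at most $k$ terms, and their product is $M_0/M_k\ge\varepsilon^2N/(\kappa r)$. Apply the inequality $x\ge r\ln x-r(\ln r-1)$ to each term. Since $k(\ln r-1)=\ln N-\kappa$, both when $\kappa=k$ and when $\kappa=\ln N$, we get
$$W\ge(1-\varepsilon)\,r\Big(\kappa-\ln\frac{\kappa r}{\varepsilon^2}\Big)=(1-o(1))\,\kappa r.\qquad∎$$

## Appendix B: Proof of Theorem 3

A window with no steps has cost zero, so we consider only windows that have steps. We begin with two lemmas.

**Lemma 2.** *Every step set $K$ satisfies $\max_K\|v\|\le N^2$ and $\min_K\|v\|\le N$. A window $I$ with $n\ge1$ steps satisfies $N^6\le n\le2\,\mathrm{OPT}(I)$. Moreover, there are feasible decisions $\hat v_\tau$ for its steps $\tau$ with*
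$$\Big\langle u,\sum_\tau\hat v_\tau\Big\rangle\le\mathrm{OPT}(I),\qquad\Big\|\sum_\tau\hat v_\tau\Big\|\le2\,\mathrm{OPT}(I).$$

*Proof.* By (1), we have $d_t\le Nm_t$, and a slot optimum satisfies $\langle u,v\rangle\le d_t$. Thus $\min_K\|v\|=d_t/\lceil m_t\rceil\le N$ and $\max_K\|v\|\le Nd_t/\lceil m_t\rceil\le N^2$. Also $N^6\le n\le2\sum_{t\in I}m_t\le2\,\mathrm{OPT}(I)$.

Take an optimal schedule $v^*$ for $I$. Whenever $\langle u,v_t^*\rangle>d_t$, replace $v_t^*$ by a slot optimum. This does not increase the inner product with $u$. It raises the norm of the sum by at most $\sum_{t\in I}\langle u,v_t^*\rangle\le\mathrm{OPT}(I)$. Finally, divide each slot's vector equally among its steps. ∎

**Lemma 3.** *Let $0<L^0\le L^1\le\dots\le L^n\le\sigma L^0$. Then $\pi(L^\tau)\le\sigma^q\pi(L^0)$ for all $\tau$. Moreover, the entrywise maximum of the vectors $\pi(L^\tau)$ lies in $(1+q\ln\sigma)\mathcal P$.*

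*Proof.* Fix a block, and let $\nu_\tau$ be its $\ell_q$ norm in $L^\tau$. Then $\pi_i(L^\tau)=N^{-1/q}(L_i^\tau/\nu_\tau)^{q-1}$, which gives the first claim. It also gives
$$\pi_i(L^{\tau+1})\ge\big(1-q\ln(\nu_{\tau+1}/\nu_\tau)\big)\,\pi_i(L^\tau).$$
The decreases of all entries in the block, over all $\tau$, thus total at most $q\ln\sigma$. The maximum of each entry is at most its final value plus its total decrease. ∎

Suppose that $L\ge N^3\mathbf1$ and $0\le\Delta\le2N^2\mathbf1$. Convexity of $F$ and Lemma 3 give
$$F(L+\Delta)-F(L)\le\xi\,\langle\pi(L),\Delta\rangle,\qquad \xi=N^{1/q}(1+2/N)^q=1+o(1). \tag{5}$$
This applies to every ledger update in both algorithms. We also use $\|L\|\le F(L)\le\xi\|L\|$.

### B.1 Analysis of Algorithm 1

**Feasibility.** Suppose that line 2 has no solution. By the minimax theorem, there are weights $\alpha_j\ge0$ summing to one and a vector $p_k\in\mathcal P$ such that, in the notation of Lemma 1,
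$$c:=\min_{v\in K}\langle Y,v\rangle>C_k\sum_{j\le k}\alpha_jb_j.$$
For $j<k$, we have $u+\varepsilon\sum_{h\le j}p_h\ge u+\varepsilon Z_j\ge\varphi_jY$, so $b_j\ge\varphi_jc$. Since $Y\in\mathcal P$, we also have $b_k\ge c$. The right side is therefore at least $C_kcW/N\ge c$, a contradiction.

**Single slots.** Summing $\|v\|\le C_kb_k$ over the steps of slot $t$ gives $\|v_t\|\le C_kd_t$.

**Longer periods.** Let $J\in\Pi_j$, with $j<k$, have $n$ steps. Call its first $\lceil n/N^2\rceil$ steps *early* and the others *late*.

A ledger that has run for $a$ steps since its reset has all entries in $[N+a,\ 2N^2(N+a)]$. For $h\le j$, the ledger $L_h$ is not reset after the start of $J$. It has run for at least $n/N^2$ steps when the late steps begin. During the late steps, it therefore grows entrywise by a factor of at most $2N^2(1+N^2)\le N^5$.

By Lemma 3, there is one vector
$$\bar p\in k(1+5q\ln N)\,\mathcal P\subseteq O(\ln^5N)\,\mathcal P$$
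with $\sum_{h\le j}p_h\le\bar p$ at every late step. Using the decisions of Lemma 2,
$$\sum_{\rm late}b_j\le\Big\langle u+\varepsilon\bar p,\sum_\tau\hat v_\tau\Big\rangle\le(1+o(1))\,\mathrm{OPT}(J).$$

After the early steps, $F(L_j)=O(N^3+n)=O(n)$. By (5), line 2 and $\langle p_j,\mathbf1\rangle\le3$,
$$\mathrm{cost}(J)\le O(n)+\xi\sum_{\rm late}(C_kb_j+3)\le(1+o(1))\,C_k\,\mathrm{OPT}(J).$$
The last inequality uses $n\le2\,\mathrm{OPT}(J)$ and $C_k\to\infty$.

### B.2 Analysis of Algorithm 2

**The combined excess is nonpositive.** At any step, the weights $\alpha_j=\lambda_j\prod_{h>j}(1-\lambda_h)$ sum to one. In the notation of Lemma 1, they give $Y=P_\ell$ and $Z_j\le P_j$. Hence $b_j\ge\varphi_jc$, where $c=\min_K\langle Y,v\rangle$.

Apply Lemma 1 with $\ell+1$ levels and $\alpha_{\ell+1}=0$. Since $G(N,\ell+1)\ge G(N,\infty)$,
$$\Psi_\ell=c-C_\infty\sum_j\alpha_jb_j\le0. \tag{6}$$

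**Each frame has small excess.** Fix a complete level-$j$ frame $J$. For $h\ge2$, write $z=\psi_h-\Psi_{h-1}$. Lemma 2 and $C_\infty\le N$ show that all $\psi$'s and $\Psi$'s lie in $[-2N^2,N^2]$, so $|z|\le3N^2$.

Let $\lambda_h'$ be the updated weight, and let $\lambda^*\in\{0,1\}$. Since projection is nonexpansive,
$$(\lambda^*-\lambda_h)z\le\frac{n_h}2\big[(\lambda_h-\lambda^*)^2-(\lambda_h'-\lambda^*)^2\big]+\frac{9N^4}{2n_h}.$$
The left side equals $\psi_h-\Psi_h$ for $\lambda^*=1$, and $\Psi_{h-1}-\Psi_h$ for $\lambda^*=0$. Summing over the steps of $J$ gives
$$\max\Big\{\sum_J\psi_h,\ \sum_J\Psi_{h-1}\Big\}\le\sum_J\Psi_h+\frac{n_h}2+\frac{9N^4n_j}{2n_h}.$$
Chain these inequalities over $\max\{j,2\}\le h\le\ell$, noting that $\psi_1=\Psi_1$. By (6), $\sum_{h\ge j}n_h\le2n_j$ and $\sum_hN^4/n_h\le2$, we obtain $\sum_J\psi_j\le10n_j$.

The ledger $L_j$ starts the frame at $n_j\mathbf1$, so (5) yields
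$$\Big\|\sum_Jv\Big\|\le O(n_j)+\xi C_\infty\sum_Jb_j. \tag{7}$$

**Prices are stable within a frame.** Let $j'=\max\{0,\ j-\lceil5\log_2N\rceil\}$. At every step,
$$P_j\le P_{j'}+\sum_{j'<h\le j}p_h.$$
For $h\le j$, the ledger $L_h$ is not reset after the start of $J$, and it grows during $J$ by a factor of at most $1+N^2n_j/n_h$. By Lemma 3, the last sum is thus dominated throughout $J$ by one vector in $O(\ln^4N)\mathcal P$.

For the coarser levels, $\sum_{h\le j'}n_j/n_h\le2N^{-5}$. Each $p_h$ with $h\le j'$ therefore stays below twice its value at the start of $J$, by Lemma 3. The weights $\lambda_h$ with $h\le j'$ move by at most $6N^{-3}\le1/N$ in total during $J$.

The vector $P_{j'}$ is linear and monotone in the $p_h$, and each of its entries is $1$-Lipschitz in each $\lambda_h$. Consequently $P_{j'}\le2P_{j'}^0+u$ throughout $J$, where $P_{j'}^0$ is its value at the first step of $J$. Altogether, there is one vector $\bar p_J$ with
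$$P_j\le\bar p_J\ \text{ throughout }J,\qquad\bar p_J\in O(\ln^4N)\,\mathcal P. \tag{8}$$

**From frames to windows.** Let the window $I$ have $n\ge N^6$ steps. Let $n_*$ be the smallest frame length that is at least $n/N^2$, so that $n_*\le2n/N^2$. Remove fewer than $n_*$ steps from each end of $I$, leaving a union of frames of length $n_*$. The removed steps cost at most $2n_*N^2\le4n$.

Partition the rest into maximal frames. There are at most two of each length, and their lengths lie between $n/N^2$ and $n$. Hence there are $O(\ln N)$ of them.

Take the decisions $\hat v$ of Lemma 2 for the whole window $I$. For each of these frames $J$, at its level $j$, (8) gives
$$\sum_Jb_j\le\Big\langle u,\sum_{\tau\in J}\hat v_\tau\Big\rangle+O(\varepsilon\ln^4N)\,\mathrm{OPT}(I).$$
The first terms on the right sum to at most $\mathrm{OPT}(I)$, because the frames are disjoint. Summing (7) over the frames, we conclude that
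$$\mathrm{cost}(I)\le O(n)+\xi C_\infty\big(1+O(\varepsilon\ln^5N)\big)\mathrm{OPT}(I)\le(1+o(1))\,C_\infty\,\mathrm{OPT}(I).$$

This proves the case $k=\infty$. It also covers finite $k>\ln^2N$, since periods are windows and $G(N,k)=(1+o(1))G(N,\infty)$ in that range.

### B.3 Removing the Scale Bound

For each integer $A\ge1$, let $v_t^A$ be the decision of the algorithm run with parameter $A$ and fixed tie-breaking. If the input violates the bound $A$, this run makes arbitrary feasible decisions from then on.

Fix a nonprincipal ultrafilter on the positive integers, and let $v_t$ be the limit of $v_t^A$ along it. The limit exists in the compact set $K_t$ and depends only on the input up to slot $t$. It therefore defines a deterministic online algorithm.

Every finite instance satisfies the bound for all sufficiently large $A$. The guarantees above are closed inequalities whose constants do not depend on $A$, so they hold for the limit. ∎
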